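# The Cost of Cores and Self-Blocking Cycles for Existential Rules with Nonmonotonic Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Baget, Garreau, Mugnier and Rocher extended the chase to existential rules with nonmonotonic negation. They defined core-stable sets, which avoid skolemization, and a termination test that discards self-blocking cycles. We prove tight lower bounds for both.

In the first part, we consider rules with an acyclic positive part, from nonrecursive to model-faithful acyclic. Brave reasoning with core-stable sets is $\Sigma_2^p$-complete in data complexity and N2EXPTIME$^{NP}$-complete in combined complexity. When rule applications may be ordered freely, hardness holds for ground facts and nonrecursive rules with a single negated unary input atom. For these rules, skolemization gives AC$^0$ and NEXPTIME. Recognizing a core-stable set is also $\Sigma_2^p$-complete in data complexity. With unstratified negation, the lower bounds for reasoning hold whatever order is imposed.

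In the second part, we show that every sound termination criterion accepting the rule sets whose cycles are all self-blocking is EXPSPACE-hard, and that this bound is attained. The self-blocking test therefore cannot be both sound and in coNP.

## 1 Introduction

*Existential rules* express ontological knowledge that involves unnamed individuals. They are commonly processed by the *chase*, which adds the consequences of the rules to the data, and acyclicity conditions guarantee that this process stops. Without negation, the variants of the chase give the same answers to conjunctive queries.

With negation they do not. Baget et al. (2014a) associate a notion of stable set with each variant, and single out two of them. *Skolem-stable sets* are the stable models of the skolemized rules. *Core-stable sets* are obtained by removing all redundancy after each rule application, so that equivalent facts are treated alike. The same authors use negation to refine acyclicity: a cycle of rules is ignored when composing its rules yields a *self-blocking* rule.

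Their paper leaves two tasks for future work: the complexity of entailment for its acyclic classes, and the relation of core-stable sets to a first-order semantics. It also states that the self-blocking refinement keeps the acyclicity test in coNP. We ask two questions. How much does it cost to replace skolemization by cores? Can negation be exploited along entire cycles for free?

*1. Reasoning with core-stable sets.* For every class between nonrecursive and model-faithful acyclic rules, brave reasoning is $\Sigma_2^p$-complete in data complexity and N2EXPTIME$^{NP}$-complete in combined complexity (Theorem 1). Cautious reasoning is complete for the complementary classes.

One negated unary input atom in a nonrecursive rule set is enough. The order of rule applications makes an existential choice, and the core computation checks a universal condition. Recognizing a core-stable set is $\Sigma_2^p$-complete as well. Hence core-stable sets are not the first-order stable models of a fixed theory over the same predicates, unless the polynomial hierarchy collapses. If unstratified negation is allowed, fixing the order of applications does not make reasoning easier (Theorem 2).

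*2. Recognizing self-blocking cycles.* Suppose a criterion accepts every rule set whose cycles are all self-blocking, and guarantees finite skolem-stable sets. Then it is EXPSPACE-hard, and PSPACE-hard for arity three. Both bounds are attained (Theorem 3). The soundness of the self-blocking test and its announced complexity are thus incompatible, without any complexity assumption.

## 2 Preliminaries

### Atomsets and rules

An *atomset* is a set of atoms over constants and variables, finite unless stated otherwise. Homomorphisms fix constants, and $A\models Q$ means that $Q$ maps homomorphically to $A$. A *core* has no homomorphism to a strict subset of itself. A *retraction* is an endomorphism that fixes the terms of its image. Every atomset has a retraction onto a core.

A *nonmonotonic existential rule* (NME rule) has the form
$$B^+,\ \mathbf{not}\,B_1^-,\dots,\mathbf{not}\,B_k^-\to H,$$
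where every variable of a *negative body* $B_i^-$ occurs in $B^+$. Variables of $H$ are *frontier* variables if they occur in $B^+$, and *existential* otherwise. Removing all negative bodies from a rule set $\mathcal R$ gives $pos(\mathcal R)$.

An *input predicate* occurs in no head. We call $\mathcal R$ *almost positive* if it has just one negative body in total, and this body is a single atom with a unary input predicate. We call $\mathcal R$ *nonrecursive* if the predicates can be ordered so that, in each rule, those of $B^+$ precede those of $H$.

### Skolem-stable sets

Skolemization replaces each existential variable $z$ of a rule $R$ by $f_z^R(\vec x)$, where $\vec x$ is the frontier. The *skolem-stable sets* of $(F,\mathcal R)$ are the possibly infinite stable models of the resulting program. Without negation there is only one, the *skolem chase*.

A set of positive rules is *skolem-finite* if its skolem chase is finite for every $F$. For a fixed such set, the chase has polynomial size (Marnette 2009). The set is *model-faithful acyclic* (mfa) if, for every $F$, no term of the chase contains a function symbol nested in itself (Cuenca Grau et al. 2013). The chase then has at most doubly exponential size. All classes in Figure 1 of Baget et al. (2014a) contain the nonrecursive sets, and mfa is at the top of that figure.

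### Core-stable sets

A *trigger* on $A$ is a rule together with a homomorphism $\pi$ from its positive body to $A$. It is *useful* if $\pi$ does not extend to a homomorphism from the head to $A$. It is *blocked in $A$* if $\pi(B^-)\subseteq A$ for some negative body $B^-$. Applying it adds $\pi(H)$, with existential variables replaced by variables not used before.

**Definition 1 (Core-stable set, after Baget et al. 2014a).** A *core derivation* is a sequence $A_0,A_1,\dots$, where $A_0$ is the core of $F$. Each $A_i$ is obtained by applying a useful trigger $(R_i,\pi_i)$ to $A_{i-1}$, and then a retraction $\sigma_i$ onto a core. A derivation ending in $A_n$ is:

- *sound* if $\sigma_n\cdots\sigma_i\pi_i(B^-)\not\subseteq A_n$ for every $i$ and every negative body $B^-$ of $R_i$;
- *complete* if every useful trigger on $A_n$ is blocked in $A_n$.

The last set of a sound and complete derivation is *core-stable*. We identify isomorphic sets.

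The original definition allows any endomorphism onto a core. Such a map is a retraction followed by an automorphism, so the difference is only a renaming. As in the original chase tree, triggers may be selected in any order. Finite derivations suffice for our rule sets by Lemma 1 below.

**Example 1.** Let $F=\{base(r)\}$, with $r$ a constant, and take the rules $\emptyset\to root(v)$, $\ \emptyset\to root(r)$ and $root(v),\mathbf{not}\,base(v)\to kept(v)$. A variable created by the first rule survives only if the third rule is applied to it before the second. There are two core-stable sets.

### Problems

BRAVE asks whether some core-stable set of $(F,\mathcal R)$ entails an atomset $Q$, and CAUTIOUS asks whether all do. CHECK asks whether a given atomset is core-stable. In *data complexity*, $\mathcal R$ and $Q$ are fixed.

We write $\Sigma_2^{2EXP}$ for N2EXPTIME$^{NP}$, the class decided in doubly exponential time by machines with an existential phase followed by a universal phase. Its complement is $\Pi_2^{2EXP}$.

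## 3 Known Results

### Stable models and cores

For their acyclic skolemized rules, Magka, Krötzsch and Horrocks (2013) show that cautious reasoning is coNP-complete in data complexity and coN2EXPTIME-complete in combined complexity. Stratification lowers this to PTIME and 2EXPTIME. Alviano, Morak and Pieris (2017) obtain $\Pi_2^p$- and $\Pi_2^{2EXP}$-completeness for weakly acyclic rules, under a different semantics defined in second-order logic.

Recognizing cores is coNP-complete (Hell and Nešetřil 1992). This does not by itself give hardness on ground facts: for fixed weakly acyclic positive rules, the core of the chase is computable in polynomial time (Gottlob and Nash 2008).

Krötzsch (2020), Ellmauthaler, Krötzsch and Mennicke (2022), and Küchenmeister et al. (2026) give conditions under which rules with negation have a distinguished core model. The last paper points out that computing cores between applications does not remove the dependence on their order. We determine how much this dependence can compute. We know of no earlier complexity classification of core-stable sets for acyclic rules.

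### Sequences of rules

The self-blocking test also appears in Baget et al. (2014b), with the same complexity claim. Küchenmeister et al. (2026) decide a related property of unbounded chains of rules by means of regular languages. For positive linear rules, skolem-finiteness is PSPACE-complete (Calautti, Gottlob and Pieris 2015).

Section 6 uses techniques from the static analysis of Datalog. Passing an address through the arguments of a recursive predicate follows Chaudhuri and Vardi (1992). The upper bound is in the spirit of the satisfiability test of Levy et al. (1993).

## 4 Reasoning with Core-Stable Sets

This section proves our main result.

**Theorem 1.** *Consider sets $\mathcal R$ of NME rules such that $pos(\mathcal R)$ is mfa.*

1. *In data complexity, BRAVE and CHECK are $\Sigma_2^p$-complete, and CAUTIOUS is $\Pi_2^p$-complete.*
2. *In combined complexity, BRAVE is $\Sigma_2^{2EXP}$-complete, and CAUTIOUS is $\Pi_2^{2EXP}$-complete.*

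*The lower bounds hold for ground facts and nonrecursive, almost positive rule sets of arity at most six. The upper bounds in (1) hold whenever $pos(\mathcal R)$ is skolem-finite.*

### Upper bounds

A core derivation may delete atoms, so we first bound its length.

**Lemma 1.** *If the skolem chase of $(F,pos(\mathcal R))$ has $T$ terms, every core derivation has at most $|\mathcal R|(T+1)^{|\mathcal R|}$ steps, where $|\mathcal R|$ is the size of $\mathcal R$.*

*Proof:* Label constants and terms of $F$ by themselves. Label the variable created for $z$ at step $i$ by $f_z^{R_i}(\vec t_i)$, where $\vec t_i$ lists the labels of the images of the frontier. Under this labelling, every generated atom belongs to the skolem chase. We show by induction that the pairs $(R_i,\vec t_i)$ are distinct, and hence that the labelling is injective.

Suppose that $j$ is the first step to repeat the pair of an earlier step $i$. By injectivity, $\pi_i$ and $\pi_j$ agree on the frontier. A removed variable never returns, so $\sigma_i,\dots,\sigma_{j-1}$ fix the images of the frontier. They map the head added at step $i$ into $A_{j-1}$. Thus $\pi_j$ is not useful, a contradiction. Counting the pairs gives the bound. □

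For BRAVE, and for the complement of CAUTIOUS, guess a derivation together with its retractions. Check soundness directly. Check usefulness, completeness and the query by enumerating assignments to the variables of a rule or of $Q$. Then verify universally that no $A_i$ has an endomorphism onto a strict subset.

By Lemma 1, this takes polynomial time for fixed skolem-finite rules, and doubly exponential time for mfa rules. For CHECK, also guess an isomorphism with the given set. This proves the upper bounds.

### Constraint systems

All lower bounds for core-stable sets start from one problem.

**Definition 2 (Constraint system).** Let $D\supseteq\{0,1\}$ be a finite set of constants. A *constraint system* $S$ has a finite set $V$ of unknowns, a subset $X\subseteq V$, and distinct constraints $j_1,\dots,j_m$ with $m\ge1$. Each constraint $j$ has a type $s_j$ and a scope $\vec x_j\in V^4$. Each type $s$ is a constant and has a table $T_s\subseteq D^4$.

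A *solution* is a map $g:V\to D$ with $g(\vec x_j)\in T_{s_j}$ for all $j$. A map $\chi:X\to\{0,1\}$ *refutes* $S$ if no solution extends it. If such a map exists, $S$ is *refutable*.

The *description* of $S$ consists of the following atoms, where $j_{m+1}$ is a new constant $end$:

- $var(x)$ for $x\in V$, and $sel(x)$ for $x\in X$;
- $con(j,s_j,\vec x_j)$ for each constraint $j$;
- $first(j_1)$, and $next(j_i,j_{i+1})$ for $1\le i\le m$;
- $tab(s,\vec d)$ for each type $s$ and $\vec d\in T_s$.

Large systems will be described by rules.

**Definition 3 (Generator).** A *generator* of $S$ is a pair $(F,\mathcal G)$, with $F$ ground and $\mathcal G$ positive and nonrecursive, such that:

1. its skolem chase $U$, restricted to the six predicates above, is the description of $S$;
2. $tab$ does not occur in $\mathcal G$;
3. every rule with an existential variable has the form
$$el_k(x),el_k(y)\to pair_k(x,y,z),el_{k+1}(z),$$
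where $pair_k$ occurs neither in $F$ nor in another head.

We will add rules whose heads use no predicate of $\mathcal G$. In a core derivation, usefulness then ensures that at most one $z$ is created for each $(k,x,y)$. We identify it with its skolem term and call it a *name*. An endomorphism that fixes $x$ and $y$ must fix $z$. By induction, all endomorphisms fix all names. Thus $\mathcal G$ produces only atoms of $U$, none of them is ever removed, and all are present once $\mathcal G$ has no useful trigger.

The added rules use a new constant $r$ and new predicates. They create a variable $\omega$ and variables $u_x$ for $x\in V$, and gradually build a copy of $S$:
$$W=\{root(\omega)\}\cup\{val(\omega,x,u_x)\mid x\in V\}\cup\{tab(s_j,\vec u_j)\mid j\text{ a constraint}\}.$$
Here $\vec u_j$ is $\vec x_j$ with each $x$ replaced by $u_x$.

Call an atomset $B$ arising in such a derivation *shaped* if:

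- its variables other than names are among $\omega$ and the $u_x$;
- $root$ holds at most of $\omega$ and $r$, and holds of $\omega$ if $\omega$ occurs;
- each $val$-atom is $val(\omega,x,u_x)$ or $val(r,x,d)$ with $d\in D$, and the former is present whenever $u_x$ occurs.

If $\omega$ occurs in $B$, a *collapse* is an endomorphism that sends $\omega$ to $r$ and every $u_x$ of $B$ into $D$.

**Lemma 2.** *A shaped atomset without a collapse is a core. If it has a collapse, every retraction onto a core is a collapse, and removes exactly the atoms containing $\omega$ or some $u_x$.*

*Proof:* An endomorphism fixes all names and sends $\omega$ to $\omega$ or to $r$. In the first case, the $val$-atoms force it to fix each $u_x$. In the second, they force each $u_x$ into $D$. So it is the identity or a collapse. □

### One negated atom

Let $Con$ abbreviate
$$root(v),\ con(j,s,x_1,\dots,x_4),\ val(v,x_1,y_1),\dots,val(v,x_4,y_4).$$
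The rule set $\mathcal R_1$ depends only on $D$:

$$\begin{array}{ll}
(a1)&\emptyset\to root(v)\\
(a2)&var(x)\to ready(x),\ \{val(r,x,d)\mid d\in D\}\\
(a3)&root(v),ready(x)\to val(v,x,y)\\
(a4)&Con\to tab(s,y_1,\dots,y_4)\\
(a5)&root(v),sel(x),val(v,x,y)\to p(x,y),p(x,0)\\
(a6)&root(v),sel(x),val(v,x,y)\to q(x,y),q(x,1),p(x,1)\\
(a7)&\emptyset\to root(r),open(r)\\
(a8)&open(r),root(v),\mathbf{not}\,base(v)\to kept(v)
\end{array}$$

The set $\mathcal G\cup\mathcal R_1$ is nonrecursive and almost positive. We run it on $F_1=F\cup\{base(r)\}$.

The applications of (a6) made before (a7) select a map $\chi$. Rule (a7) then lets the copy of $S$ collapse onto any solution extending $\chi$. Rule (a8) records that the copy has survived. Afterwards, the remaining applications of (a6) erase all trace of $\chi$.

Let $M^-$ consist of $U$, the atoms $base(r)$, $root(r)$ and $open(r)$, and:

- $ready(x)$ and $val(r,x,d)$ for $x\in V$, $d\in D$;
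- $tab(s_j,\vec d)$ for each constraint $j$ and each $\vec d\in D^4$;
- $p(x,d)$ and $q(x,d)$ for $x\in X$, $d\in D$.

Let
$$M^+=M^-\cup W\cup\{p(x,u_x),q(x,u_x)\mid x\in X\}\cup\{kept(\omega)\}.$$

**Proposition 1.** *For $(F_1,\mathcal G\cup\mathcal R_1)$, the set $M^-$ is core-stable, and $M^+$ is core-stable iff $S$ is refutable. There is no other core-stable set.*

*Proof:* A derivation is sound iff it never applies (a8) with $v=r$. Such an application is blocked. In its absence, $kept(r)$ is never produced, so no kept term is mapped to $r$, the only term satisfying $base$. By Lemma 1, every sound derivation therefore extends to a sound and complete one.

Rule (a1) is useful only while there is no root. It thus creates at most one variable, $\omega$. Rule (a3) is never useful with $v=r$, because of (a2), and with $v=\omega$ it creates at most one variable $u_x$ for each $x$. Hence all sets of a sound derivation, before and after each retraction, are shaped. By inspection of the rules, they are subsets of $M^+$.

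A sound and complete derivation consequently ends in $M^+$ if $\omega$ occurs in its last set, and in $M^-$ otherwise. Starting with (a7) gives $M^-$.

*Suppose that $S$ is not refutable.* We claim that, right after the step applying (a7), the only root is $r$. Let $B$ be the set at this step, before retraction. If $\omega$ does not occur in $B$, there is nothing to prove. Otherwise, for $x\in X$, set $\chi(x)=1$ iff $q(x,u_x)\in B$. Take a solution $g$ extending $\chi$, and map $\omega$ to $r$ and each $u_x$ to $g(x)$. We check the atoms that are moved.

- The images of $root(\omega)$ and $val(\omega,x,u_x)$ were added by (a7) and (a2).
- The image of $tab(s_j,\vec u_j)$ is in $F$, since $g$ is a solution.
- If $q(x,u_x)\in B$, then $g(x)=1$, and (a6) has added $q(x,1)$.
- Suppose $p(x,u_x)\in B$. If $g(x)=0$, its image was added by (a5). If $g(x)=1$, its image was added by (a6).

This map is a collapse, and Lemma 2 proves the claim. As (a1) is never useful again, $M^+$ cannot be reached.

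*Suppose that $\chi$ refutes $S$.* Apply $\mathcal G$ and (a1)–(a5) exhaustively. Then apply (a6) exactly to those $x$ with $\chi(x)=1$. There is no collapse so far, since $root(r)$ is absent. Now apply (a7).

Assume that the resulting set has a collapse, and let $g(x)$ be the image of $u_x$. The only $tab$-atoms with values in $D$ are those of $F$, so $g$ is a solution. If $\chi(x)=1$, the atom $q(x,u_x)$ forces $g(x)=1$. If $\chi(x)=0$, the atom $p(x,u_x)$ forces $g(x)=0$. Thus $g$ extends $\chi$, a contradiction.

So $\omega$ survives. Apply (a8) to it and complete the derivation. The last set contains a $kept$-atom, hence is $M^+$. □

For cautious reasoning, let $\mathcal R_1'$ extend $\mathcal R_1$ with
$$(a9)\ \ open(r)\to root(v),mark(v)\qquad\qquad(a10)\ \ kept(v)\to mark(r).$$
The rules remain nonrecursive and almost positive.

**Proposition 2.** *Every core-stable set of $(F_1,\mathcal G\cup\mathcal R_1')$ entails $Q'=\{mark(v),kept(v)\}$ iff $S$ is not refutable.*

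*Proof:* Sound derivations are characterized as before, and neither new rule is applicable before (a7).

If $S$ is refutable, follow the last derivation above until $kept(\omega)$ is added, apply (a10), and complete the derivation. Rule (a9) is no longer useful. The only marked term is $r$, which is not kept, so $Q'$ fails.

If $S$ is not refutable, take any sound and complete derivation. Right after (a7), the only root is $r$. Every later root variable is created by (a9), and is marked for as long as it exists. If (a8) is ever applied, $Q'$ therefore holds at that point, and retractions preserve it.

If (a8) is never applied, $r$ is never marked. Completeness for (a9) then gives a root variable in the last set. On this variable (a8) is useful and not blocked, which contradicts completeness. □

### Data complexity

Given a 3CNF formula and a subset $X$ of its variables, it is $\Sigma_2^p$-complete to decide whether some assignment to $X$ makes the formula unsatisfiable (Stockmeyer 1976). This is refutability over $D=\{0,1\}$: each clause is a constraint, with one unknown repeated in its scope.

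Take the description as $F$, and $\mathcal G=\emptyset$. The rule sets $\mathcal R_1$ and $\mathcal R_1'$ are now fixed. Proposition 1 gives hardness of BRAVE with the query $\{kept(v)\}$. It gives hardness of CHECK because $M^+$ is computable in polynomial time. Proposition 2 gives hardness of CAUTIOUS.

### Combined complexity

**Proposition 3.** *For each $L\in\Sigma_2^{2EXP}$, one can compute from a nonempty word $w$, in polynomial time, a generator of arity at most six whose system is refutable iff $w\in L$.*

*Proof:* Simulate the alternating machine for $L$ deterministically, reading its two sequences of choices from the tape. This gives a deterministic one-tape machine $\mathcal M$ and a polynomial $n=n(|w|)\ge|w|$ such that, for $N=2^{2^n}$,
$$w\in L\iff\exists a\in\{0,1\}^N\ \forall b\in\{0,1\}^N:\ \mathcal M\text{ accepts }(w,a,b).$$
The three words are written on three tracks of $N$ cells, with $w$ padded by blanks. The machine starts on cell $0$ in a non-accepting state, stays within these cells, and halts in fewer than $N$ steps. A halting configuration repeats.

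Let $\Gamma$ be the set of cell contents, including the state when the head is present. The next content of a cell is a function $\delta$ of its own content and those of its two neighbours. We may regard the tape as cyclic. Put $D=\{0,1\}\uplus\Gamma$.

We build a long order by repeated squaring, as in Calì, Gottlob and Pieris (2012). The facts include $el_0(0)$, $el_0(1)$, $min_0(0)$, $max_0(1)$ and $suc_0(0,1)$. For $0\le k\le n$, take the rule of Definition 3 and

$$\begin{array}{l}
min_k(x),pair_k(x,x,z)\to min_{k+1}(z)\\
max_k(x),pair_k(x,x,z)\to max_{k+1}(z)\\
pair_k(x,y,z),pair_k(x,y',z'),suc_k(y,y')\to suc_{k+1}(z,z')\\
pair_k(x,y,z),pair_k(x',y',z'),suc_k(x,x'),max_k(y),min_k(y')\to suc_{k+1}(z,z').
\end{array}$$

By induction, $el_k$ holds of $2^{2^k}$ elements, and $suc_k$ is the successor relation of a linear order on them. Level $n$ represents both times and tape positions. Level $n+1$ represents pairs $(t,i)$ of a time and a position.

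The unknowns are the elements of these two levels, and $X$ is level $n$. There is one constraint for each pair $(t,i)$. We add

$$\begin{array}{ll}
el_n(x)\to var(x),sel(x)&el_{n+1}(z)\to var(z)\\
min_{n+1}(z)\to first(z)&suc_{n+1}(z,z')\to next(z,z')\\
max_{n+1}(z)\to next(z,end)&\\
suc_n(i,i')\to cyc(i,i')&max_n(i),min_n(i')\to cyc(i,i').
\end{array}$$

Write $P_\ell$ for $suc_n(i_0,i_1),\dots,suc_n(i_{\ell-1},i_\ell)$. The constraints at time $0$ come from

$$\begin{array}{ll}
min_n(i_0),P_\ell,pair_n(i_0,i_\ell,z)\to con(z,in_\ell,i_\ell,z,z,z)&(0\le\ell<|w|)\\
min_n(t),P_\ell,pair_n(t,i_\ell,z)\to con(z,in_\ell,i_\ell,z,z,z)&(\ell=|w|).
\end{array}$$

Thus $(0,i)$ has type $in_\ell$ with $\ell=\min(i,|w|)$. The table of $in_\ell$ consists of all $(e,\gamma,\gamma,\gamma)$ such that $\gamma$ is an initial content of cell $\ell$ with bit $e$ on the second track and either bit on the third.

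The remaining constraints come from

$$\begin{array}{l}
suc_n(t,t'),cyc(i',i),cyc(i,i''),pair_n(t,i',z_1),pair_n(t,i,z_2),\\
\qquad pair_n(t,i'',z_3),pair_n(t',i,z)\to con(z,step,z_1,z_2,z_3,z).
\end{array}$$

The table of $step$ consists of all $(\gamma_1,\gamma_2,\gamma_3,\delta(\gamma_1,\gamma_2,\gamma_3))$ whose last entry does not carry the accepting state. All tables are put in $F$.

This is a generator of polynomial size. A solution extending $a:X\to\{0,1\}$ is exactly the computation table of a non-accepting run on $(w,a,b)$, for some $b$. So $a$ refutes the system iff $\mathcal M$ accepts for every $b$. □

Propositions 1–3 give the combined lower bounds, and complete the proof of Theorem 1.

### Comparison with other semantics

The rule sets used above are much easier after skolemization.

**Proposition 4.** *For ground $F$ and nonrecursive, almost positive $\mathcal R$, there is a unique skolem-stable set. Whether it entails $Q$ can be decided in AC$^0$ in data complexity, and in NEXPTIME in combined complexity.*

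*Proof:* Negative literals are evaluated on $F$, which gives uniqueness. The query holds iff the atoms of some instance of $Q$ have proof trees whose leaves and negative literals agree with $F$. The depth of these trees, and of their terms, is bounded by the number of predicates. They can thus be guessed in exponential time. For fixed $\mathcal R$ and $Q$, there are finitely many such trees up to the choice of constants, so their existence is a first-order property of $F$. □

By the nondeterministic time hierarchy theorem, the gap in combined complexity between Theorem 1 and Proposition 4 is unconditional.

The bound for CHECK limits the possible logical characterizations of core-stable sets. We view a pair $(F,A)$ as a finite structure in which the constants are marked.

**Corollary 1.** *Let $D=\{0,1\}$. Unless $\Sigma_2^p=\Pi_2^p$, no $\Pi_2^1$ second-order sentence defines the pairs $(F,A)$ such that $F$ is ground and $A$ is core-stable for $(F,\mathcal R_1)$.*

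*Proof:* A fixed $\Pi_2^1$ sentence can be evaluated in $\Pi_2^p$, and CHECK is $\Sigma_2^p$-hard for $\mathcal R_1$. □

Circumscription and the stable model operator of Ferraris, Lee and Lifschitz (2011) are universal second-order conditions, and so is being a core. Under the same assumption, core-stable sets are therefore not the stable models of any fixed theory over the same predicates, nor the cores among those models. The corollary does not exclude encodings whose auxiliary predicates are projected away.

## 5 Fixing the Order of Rule Applications

The previous construction relies on the freedom to order triggers. One might hope to lower the complexity by imposing a strategy, for instance a breadth-first one. With unstratified negation, this fails.

**Theorem 2.** *For NME rules with a nonrecursive positive part, the existence of a core-stable set is $\Sigma_2^p$-complete in data complexity and $\Sigma_2^{2EXP}$-complete in combined complexity. Hardness holds for instances with ground facts and the following two properties, where skolem terms are read as variables.*

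1. *The core-stable sets are exactly the skolem-stable sets that are cores.*
2. *Each core-stable set $M$ is obtained by applying the useful triggers not blocked in $M$, in an arbitrary order.*

*Proof:* The upper bounds are those of Section 4. Given a generator $(F,\mathcal G)$ of $S$, add the facts $base(r)$, $root(r)$ and $lock(r,end)$, and the rules

$$\begin{array}{ll}
(b1)&first(j)\to root(v),lock(v,j)\\
(b2)&var(x),\mathbf{not}\,sel(x)\to ready(x),\ \{val(r,x,d)\mid d\in D\}\\
(b3)&sel(x),\mathbf{not}\,val(r,x,1-e)\to ready(x),val(r,x,e)\qquad(e=0,1)\\
(b4)&root(v),ready(x),\mathbf{not}\,base(v)\to val(v,x,y)\\
(b5)&Con,next(j,j'),\mathbf{not}\,base(v)\to tab(s,y_1,\dots,y_4),lock(v,j'),lock(r,j).
\end{array}$$

The positive part is nonrecursive. For $\chi:X\to\{0,1\}$, let $M_\chi$ consist of $U$, $W$, the added facts, and:

- $ready(x)$ for $x\in V$;
- $val(r,x,d)$ for $x\in V$ and $d\in D$ such that $x\notin X$ or $d=\chi(x)$;
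- $lock(\omega,j_i)$ and $lock(r,j_i)$ for $1\le i\le m+1$.

After skolemization, the only choices are those made by (b3), so the skolem-stable sets are the $M_\chi$. The collapses of $M_\chi$ correspond to the solutions extending $\chi$. By Lemma 2, $M_\chi$ is a core iff $\chi$ refutes $S$.

Consider a core derivation that never applies (b4) or (b5) with $v=r$. Rule (b1) is applied at most once, and (b4) at most once for each $x$, so all its sets are shaped. Moreover:

$(*)$ *A collapse can exist only after (b5) has been applied to every constraint.*

Indeed, $\omega$ is created with $lock(\omega,j_1)$. For $i\le m$, collapsing $lock(\omega,j_i)$ requires $lock(r,j_i)$. Only the application of (b5) to $j_i$ adds this atom, and it also adds $lock(\omega,j_{i+1})$. Induction on $i$ proves $(*)$.

Every sound derivation is of this kind. It contains no collapse, since by $(*)$ a collapse would turn the negative body $base(\omega)$ of an application of (b5) into the fact $base(r)$. If it is also complete, it applies (b2) exactly outside $X$, and exactly one rule (b3) to each $x\in X$. It therefore ends in some $M_\chi$. This set is a core, so $\chi$ refutes $S$.

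Conversely, let $\chi$ refute $S$, and apply useful triggers not blocked in $M_\chi$, in any order. All sets obtained are subsets of $M_\chi$. By $(*)$, a collapse would assign values that satisfy every constraint and agree with $\chi$. This assignment would extend to a solution extending $\chi$, which is impossible. So all retractions are identities, and the derivation is sound. It stops by Lemma 1, and can stop only at $M_\chi$, where it is complete.

This proves (1) and (2), and shows that a core-stable set exists iff $S$ is refutable. The generators of Section 4 give both lower bounds. □

On these instances, existence is equivalent to brave entailment of $base(r)$, and to the failure of cautious entailment of an atom with a fresh predicate. The lower bounds for BRAVE and CAUTIOUS thus hold for every trigger selection strategy. By (1), they also hold for the semantics that keeps just the skolem-stable sets that are cores.

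## 6 Recognizing Self-Blocking Cycles

### Cycles and threads

The *full position graph* of Baget et al. (2014a) has a node for each argument position of each atom of $pos(\mathcal R)$. Within a rule, each body position of a frontier variable has an edge to every head position of that variable, and to every position of an existential variable. A *transition edge* goes from each head position to each body position with the same predicate and index.

Their test (Proposition 13 of that paper) considers cycles starting at an existential position, in a subgraph of this graph. It composes the rules of a cycle along each "compatible" sequence of unifiers. It accepts if every composed rule has a negative body contained in the union of its positive body and head. To obtain a lower bound that does not depend on the subgraph or on compatibility, we drop both restrictions.

**Definition 4 (Thread).** Consider a closed walk from an existential position, through rules $R_0,\dots,R_k=R_0$ with $k\ge1$. Suppose its transition edges lead from head atoms $h_i$ of $R_i$ to body atoms $b_{i+1}$ of $R_{i+1}$. A *thread* on this walk is a sequence of substitutions $\theta_i$ of all variables of $R_i$ such that $\theta_i(h_i)=\theta_{i+1}(b_{i+1})$ for $i<k$.

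The thread is *self-blocking* if, for some $i$ and some negative body $B^-$ of $R_i$,
$$\theta_i(B^-)\subseteq\bigcup_{l=0}^k\theta_l(B_l^+\cup H_l).$$
A rule set is *self-blocking acyclic* (sba) if all its threads are self-blocking.

A sequence of unifiers along a cycle yields a thread, and the union above is the positive body and head of the composed rule. The original test therefore accepts every sba set, whether or not its cycles may repeat nodes. Repetitions must be allowed if it is to be sound.

**Example 2.** With constants $a$ and $b$, take
$$R_1:q(x,a,b,a)\to e(x,z),q(z,b,a,a),\qquad R_2:q(x,y_1,y_2,y_3)\to q(x,y_2,y_3,y_1).$$
A cycle from an existential position that repeats no node uses $R_2$ at most once. Neither $(b,a,a)$ nor $(a,a,b)$ matches $(a,b,a)$, so no such cycle has a thread. Yet the skolem chase of $q(a,a,b,a)$ repeats $R_1,R_2,R_2$ forever.

### The cost of a sound test

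Call a class of rule sets *sound* if its members have only finite skolem-stable sets, for every finite $F$. This holds in particular if the skolem-based stable computation always halts on them.

**Theorem 3.**

1. *The class sba is sound.*
2. *Membership in sba is in EXPSPACE, and in PSPACE for bounded arity.*
3. *Membership in any sound class containing sba is EXPSPACE-hard, and PSPACE-hard for arity three. This holds already for rule sets with one existential variable and negation only on input predicates.*

*Proof:* (1) Let $M$ be a skolem-stable set. It is derived in stages by ground rule instances whose positive bodies and heads lie in $M$, and whose negative bodies do not.

Consider a functional term $t$ at a head position of one of these instances. If the position is not existential, $t$ is the value of a frontier variable, and so occurs in a body atom derived at an earlier stage. Going back in this way, we reach an existential position with value $t$. Each functional argument of $t$ is then the value of a frontier variable, and can be traced back in turn.

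A term in which $f_z^R$ is nested in itself would thus give a walk between two positions of $z$. Redirecting its last edge to the starting position closes the walk. The instances along it form a thread that is not self-blocking. For sba rules, the terms of $M$ therefore have bounded depth, and $M$ is finite.

(2) We search for a thread that is not self-blocking. We may assume that each term, other than a constant of $\mathcal R$, occurs in an interval of consecutive instances. To achieve this, rename it separately on each maximal interval where it occurs. The linking equalities are preserved. The old thread is an image of the new one, so no self-blocking is introduced.

Let $K_i$ consist of the terms of the $i$th instance and the constants of $\mathcal R$. The thread is not self-blocking iff there are sets $I_i$ of atoms over $K_i$ such that:

- $I_i$ includes $\theta_i(B_i^+\cup H_i)$, and includes no instantiated negative body of $R_i$;
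- $I_i$ and $I_{i+1}$ have the same atoms over $K_i\cap K_{i+1}$.

For one direction, restrict the union in Definition 4 to each $K_i$. For the other, an atom of $I_l$ whose terms are in $K_i$ has its terms in every $K_{l'}$ with $l'$ between $l$ and $i$, and hence belongs to $I_i$.

A nondeterministic machine guesses the walk, the instances and the sets $I_i$ step by step. It stores the starting position and two consecutive steps, and reuses the names of terms that have disappeared. This needs exponential space, or polynomial space for bounded arity. Savitch's theorem gives the claim.

(3) We reduce from corridor tiling. The input consists of a set of tiles, horizontal and vertical compatibility relations $Hor$ and $Ver$, tiles $\tau_{in}$ and $\tau_{fin}$, and $n$ in unary. The question is whether some rectangle of width $2^n$ has a compatible tiling whose first row starts with $\tau_{in}$ and whose last row ends with $\tau_{fin}$. This is EXPSPACE-complete, and PSPACE-complete for width $n$ (van Emde Boas 1997).

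Columns are written as $n$-tuples over $\{0,1\}$. Let $Put_\tau(y,y',\vec c)$ abbreviate
$$tile_\tau(y',\vec c),\quad\{\mathbf{not}\,tile_\rho(y,\vec c)\mid(\rho,\tau)\notin Ver\}.$$
Here $y'$ is the current row and $y$ the previous one. With a constant $o$, take the rules

$$\begin{array}{ll}
(t1)&go(x),tile_{\tau_{in}}(y,\vec0)\to child(x,z),at_{\tau_{in}}(z,o,y,\vec0)\\
(t2)&at_\tau(z,y,y',\vec c),Put_{\tau'}(y,y',\vec c\,')\to at_{\tau'}(z,y,y',\vec c\,')\\
(t3)&at_\tau(z,y,y',\vec1),Put_{\tau'}(y',y'',\vec0)\to at_{\tau'}(z,y',y'',\vec0)\\
(t4)&at_{\tau_{fin}}(z,y,y',\vec1)\to go(z).
\end{array}$$

There is a rule (t3) for all $\tau,\tau'$. There is a rule (t2) for each $(\tau,\tau')\in Hor$ and $1\le k\le n$, with
$$\vec c=(c_1,\dots,c_{k-1},0,1,\dots,1),\qquad\vec c\,'=(c_1,\dots,c_{k-1},1,0,\dots,0),$$
where $c_1,\dots,c_{k-1}$ are variables. The rule set has polynomial size.

Suppose that there is no tiling. Every thread starts with (t1), and can return to it only through (t4). Up to the first (t4), its instances are linked by their $at$-atoms. They enumerate complete rows column by column, respect $Hor$, and have the required corner tiles.

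Some column $\vec c$ must therefore carry tiles $\rho$ and $\tau$ in consecutive rows, with $(\rho,\tau)\notin Ver$. Let $t$ be the term representing the earlier row. The instance placing $\rho$ has $tile_\rho(t,\vec c)$ in its positive body, and the instance placing $\tau$ has it as a negative body. Every thread is thus self-blocking, and the rule set is sba.

Suppose instead that there is a tiling. Take new constants $a,a_1,a_2,\dots$. Let $F$ contain $go(a)$, and $tile_\tau(a_i,\vec c)$ whenever row $i$ has tile $\tau$ in column $\vec c$. Only input predicates are negated, so there is a unique skolem-stable set. Whenever it contains $go(t)$, following the tiling derives $go(f(t,a_1))$, where $f$ is the skolem symbol of (t1). This set is infinite, so the rule set belongs to no sound class.

Hence a sound class containing sba contains our rule set iff there is no tiling. For width $n$, put the column number in the predicate names. The same argument applies, and the arity is three. □

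**Corollary 2.** *The self-blocking test of Baget et al. (2014a), if read so that it is sound, is not in PSPACE, and in particular not in coNP.*

*Proof:* The test accepts every sba set. Apply Theorem 3(3) and the space hierarchy theorem. □

## 7 Conclusion

We have established two limits for existential rules with nonmonotonic negation. First, strengthening acyclicity does not make core-stable reasoning easier: nonrecursive rules with one negated input atom are as hard as arbitrary rules with an mfa positive part. With unstratified negation, fixing a strategy does not help either. Second, a sound test that discards all self-blocking cycles is EXPSPACE-hard, and exponential space suffices.

Our lower bounds for almost positive rules use a free order of applications, while those for a fixed strategy use unstratified negation. We have not determined the exact complexity for stratified rules under a fixed strategy.
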